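\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\bc}{{\bf c}}
\newcommand{\ba}{{\bf a}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cn}{\mathcal N}
\newcommand{\diag}{{\rm diag}}
\newcommand{\blk}{{\rm blkdiag}}
\newcommand{\tr}{{\rm tr}\,}

\begin{document}

\title{A Square-Root Lower Bound for the Preconditioned Gauss-Newton Equation of Random Least Squares Inverse Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the inner iteration of the Riemannian Gauss-Newton method of Yao, Bai, Jin and Zhao for fitting $m$ eigenvalues of an $n\times n$ symmetric matrix with $l$ parameters. We take their Gaussian test problem, with $l$, $m-l$ and $n-m$ proportional to $n$, and the Gauss-Newton equation at a sufficiently accurate starting point. The tolerance $\eta$ lies between $e^{-n}$ and $n^{-C}$ for a large constant $C$, and the shift in their preconditioner lies between an inverse power of $n$ and $1$. In exact arithmetic and with probability tending to one, the conjugate gradient method takes $\sqrt{n^3\ln(1/\eta)}$ steps without the preconditioner and $\sqrt{n\ln(1/\eta)}$ steps with it, up to powers of $\ln n$. The lower bounds hold for every method that uses the same Krylov spaces. For shifts below $(\ln n)^{-30}$ and a slightly narrower range of $\eta$, we find the leading constant of the preconditioned count. It comes from the repulsion between the eigenvalues that are not prescribed. Finally, a modified preconditioner of the same cost, with shift at most $n^{-2}$, needs only $O(\ln(1/\eta)/\ln n)$ steps.
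\end{abstract}

\section{Introduction}\label{sec1}
In an inverse eigenvalue problem one looks for a matrix that has a given structure and given eigenvalues. Applications and numerical methods are described in \cite{CG05,FNO87}. When the eigenvalues outnumber the parameters, it is natural to fit them by least squares. The following formulation is due to Chen and Chu \cite{CC96}.

\medskip
{\bf LSIEP.} {\em Let $A(\bc)=A_0+\sum_{q=1}^lc_qA_q$ with real symmetric $n\times n$ matrices $A_q$, and let $\Lambda_m^*=\diag(\lambda_1^*,\ldots,\lambda_m^*)$, $m\le n$. Minimize $\frac12\|H(\bc,Q,\Lambda)\|_F^2$, where
\[
H(\bc,Q,\Lambda):=A(\bc)-Q\,\blk(\Lambda_m^*,\Lambda)\,Q^T,
\]
over all $\bc\in\R^l$, orthogonal $Q$, and diagonal $\Lambda$ of order $n-m$.}
\medskip

Chen and Chu solved the LSIEP by a lift and projection method, which Bloor Riley, Webb and Baker \cite{BWB25} identified as a Riemannian gradient method. Yao, Bai, Jin and Zhao \cite{YBJZ} introduced a Riemannian inexact Gauss-Newton method and proved its quadratic convergence at regular solutions with zero residual. They solve each Gauss-Newton equation by the conjugate gradient (CG) method with a centered preconditioner (PCG). The evidence for the preconditioner is experimental, and we know of no analysis of it. When the whole spectrum is prescribed, they report about one inner step. For large random problems with a partial spectrum they report between $27$ and $65$ steps, and the count is not monotone in $n$.

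In this paper, we determine how much the preconditioner gains on these random problems and how much remains to be gained. We consider the first Gauss-Newton equation, in exact arithmetic, under Assumption \ref{ass} below. In particular, $l$, $m-l$ and $n-m$ are proportional to $n$, and the starting point has at least a large multiple of $\ln n$ correct digits. For a tolerance $\eta=n^{-C}$ with $C$ large, we show that with probability tending to one the CG method needs $n^{3/2}$ steps and the PCG method needs $n^{1/2}$ steps, up to powers of $\ln n$. If the shift of the preconditioner is at most $(\ln n)^{-30}$ and $(\ln n)^{60}\le\ln(1/\eta)\le n(\ln n)^{-60}$, then the number of PCG steps is
\begin{equation}\label{nu}
(1+o(1))\sqrt{2\nu\ln(1/\eta)},\qquad
\nu:=\frac{n^2}{3\pi l}\int_0^\varphi\sin^4u\,du,
\end{equation}
where $\varphi\in(0,\pi)$ solves $\varphi-\sin\varphi\cos\varphi=\pi(n-m)/n$. The factor $\sqrt n$ is caused by one term of the preconditioner. It disappears when that term is corrected and the shift is at most $n^{-2}$. Our results are asymptotic, but the five counts reported in \cite[Table 5]{YBJZ} for $n\ge200$ all lie between $13.8\sqrt\nu$ and $14.5\sqrt\nu$.

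A large condition number does not imply slow convergence of the CG method, so a lower bound has to use the fine structure of the spectrum. The closest general theory is that of Beckermann and Kuijlaars \cite{BK01,BK01b}, which builds on the constrained equilibrium problem of Rakhmanov \cite{R96}. It describes the error when the number of steps is proportional to the order of the matrix. Here the order is about $n^2/2$, and the PCG method stops much earlier. For exactly equispaced points, the polynomial estimates needed in such a range are known \cite{CR92,R07}. We prove versions that require only counts in short intervals and a weak separation of the points. Sharp results for the CG method on sample covariance matrices are given in \cite{DT21,PT23}. In our problem the relevant eigenvalues are instead functions of the {\em gaps} of a random matrix, and we use ideas from \cite{FTW19,NTV17} to control them.

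We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, and $B^\dagger$ is the Moore-Penrose inverse of $B$. We put
\[
L:=\ln n,\qquad \delta:=L^{-12},\qquad x_*:=L^{54}/n,\qquad I(x):=\big((1-\delta)x,\,x\big],
\]
and call $I(x)$ a {\em window}. We have not tried to optimize the powers of $L$. The letters $c,C$ denote positive constants that depend only on the fixed parameters and may change from line to line. We always take $n$ large, and ``w.h.p.'' means with probability tending to one as $n\to\infty$.

Section \ref{sec2} puts the Gauss-Newton equation and the preconditioner in block form. Section \ref{sec3} proves the iteration bounds and gives the modified preconditioner. Section \ref{sec4} compares (\ref{nu}) with the published counts, and section \ref{sec5} concludes.

\section{Riemannian Gauss-Newton equation}\label{sec2}
In this section, we recall the inner iteration of \cite[Algorithm 2.1]{YBJZ} and compute the preconditioned matrix. Fix $X=(\bc,Q,\Lambda)$. Write $H=H(X)$, $J={\rm D}H(X)$ and $\overline\Lambda=\blk(\Lambda_m^*,\Lambda)=\diag(\bar\lambda_1,\ldots,\bar\lambda_n)$. For a tangent vector $(\Delta\bc,Q\Omega,\Delta\Lambda)$ with $\Omega^T=-\Omega$,
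\[
Q^TJ[\Delta\bc,Q\Omega,\Delta\Lambda]\,Q=\sum_{q=1}^l\Delta c_q\,Q^TA_qQ+\overline\Lambda\Omega-\Omega\overline\Lambda-\blk(0,\Delta\Lambda).
\]
As orthonormal coordinates of a symmetric matrix $Z$ we take $(Q^TZQ)_{ii}$ and $\sqrt2(Q^TZQ)_{ij}$, $i<j$, with the positions $(1,1),\ldots,(m,m)$ first. For a tangent vector we take $\Delta\bc$, the diagonal of $\Delta\Lambda$, and $\sqrt2\,\Omega_{ij}$, $i<j$. Then
\begin{equation}\label{J}
J=\begin{bmatrix}B&0\\F&G\end{bmatrix},\qquad B\in\R^{m\times l}.
\end{equation}
For $q\le l$, the $q$-th column $\ba_q$ of $J$ holds the coordinates of $A_q$. The matrix $G$ is diagonal, with entry $-1$ at the positions $(i,i)$, $i>m$, and entry $\bar\lambda_i-\bar\lambda_j$ at the positions $(i,j)$, $i<j$.

The Gauss-Newton equation is
\begin{equation}\label{gn}
J^TJ\xi=-J^TH.
\end{equation}
In \cite{YBJZ}, an approximate solution $\xi_k$ is accepted if
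\begin{equation}\label{stop}
\rho(\xi_k):=\frac{\|J^TJ\xi_k+J^TH\|}{\|J^TH\|}\le\eta
\qquad\mbox{and}\qquad
\langle J^TH,\xi_k\rangle\le-\eta\|\xi_k\|^2,
\end{equation}
with the forcing term $\eta=\min\{\eta_{\max},\|J^TH\|\}$, where $\eta_{\max}\in(0,1)$ is fixed. The PCG method of \cite[section 3.4]{YBJZ} is the CG method for
\begin{equation}\label{pgn}
K\xi=-J^TM^{-1}H,\qquad K:=J^TM^{-1}J,\qquad M:=JJ^T+\Pi+\hat tI.
\end{equation}
Here $\hat t>0$ is the shift, and $\Pi$ is the projection onto the positions $(i,j)$ with $m<i<j$. The term $\Pi$ is present because the formula for $M$ in \cite{YBJZ} projects onto the whole trailing block of $Q^TZQ$, whereas the corresponding term of $JJ^T$ keeps only the diagonal of that block.

\begin{lemma}\label{lem:alg}
Let $B$ have full column rank and let $G$ be nonsingular. Let $W$ be a positive diagonal matrix whose first $m$ diagonal entries are equal, and put $T:=J^TW^{-1}J$. Then
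\begin{equation}\label{pinv}
J^\dagger=\begin{bmatrix}B^\dagger&0\\-G^{-1}FB^\dagger&G^{-1}\end{bmatrix},\qquad
TJ^\dagger=J^TW^{-1},\qquad T^{-1}=J^\dagger W(J^\dagger)^T.
\end{equation}
If $M=JJ^T+W$, then $K=(I+T)^{-1}T$, and both {\rm(\ref{gn})} and {\rm(\ref{pgn})} have the solution $\xi=-J^\dagger H$.
\end{lemma}
\begin{proof}
The displayed matrix is a left inverse of $J$. Multiplying it by $J$ on the left gives $\blk(BB^\dagger,I)$, which is symmetric and commutes with $W$. Hence it equals $J^\dagger$, and $TJ^\dagger=J^TJJ^\dagger W^{-1}=J^TW^{-1}$. Multiplication on the right by $W(J^\dagger)^T$ gives the third identity. Finally, $J^TW^{-1}M=(I+T)J^T$, so $J^TM^{-1}=(I+T)^{-1}TJ^\dagger$.
\end{proof}

For $W=\Pi+\hat tI$, the lemma gives
\begin{equation}\label{D}
K^{-1}=I+T^{-1},\qquad T^{-1}=D+\hat t\,(J^TJ)^{-1},
\end{equation}
where $D$ is diagonal and its nonzero entries are $(\bar\lambda_i-\bar\lambda_j)^{-2}$, $m<i<j$. Thus, even as $\hat t\to0$, every gap $g$ between two unprescribed eigenvalues leaves an eigenvalue $g^2/(1+g^2)$ in $K$.

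We work with the test problem and the starting point of \cite[Example 4.3]{YBJZ}.

\begin{assumption}\label{ass}
The matrices $A_0,\ldots,A_l$ are the symmetric parts of matrices with standard normal entries, the vector $\widehat\bc\in\R^l$ is standard normal, and all entries are independent. The $\lambda_i^*$ are the $m$ smallest eigenvalues of $A(\widehat\bc)$. The vector $\bc_0$ is $\widehat\bc$ chopped to $d$ decimal places, and $X=(\bc_0,Q,\Lambda)$, where
\[
A(\bc_0)=Q\,\diag(\lambda_1,\ldots,\lambda_n)Q^T,\quad \lambda_1\le\cdots\le\lambda_n,\quad \Lambda=\diag(\lambda_{m+1},\ldots,\lambda_n).
\]
For fixed $0<\alpha<\beta<1$ and $a>0$,
\[
l/n\to\alpha,\qquad m/n\to\beta,\qquad n^{-a}\le\hat t\le1,\qquad d\ge C_*L,
\]
where $C_*=C_*(\alpha,\beta,a)$ is sufficiently large. The inner iterations start from zero and use exact arithmetic.
\end{assumption}

We treat two cases together. In the {\em preconditioned case}, $W=\Pi+\hat tI$. In the {\em plain case}, we set $W=I$ and $\hat t=1$, so that $T=J^TJ$.

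\section{Convergence Analysis}\label{sec3}
In this section, we first prove two deterministic estimates for polynomials. We then study the gaps of $A(\bc_0)$ and the spectrum of $T$, and derive the iteration bounds.

\subsection{Polynomial estimates}
For a finite set $Y\subset(0,\infty)$, define
\[
E_k(Y):=\min\Big\{\max_{y\in Y}|p(y)|\ \Big|\ \deg p\le k,\ p(0)=1\Big\}.
\]
This number is nonincreasing in $k$ and does not change when $Y$ is rescaled. Since $|1-x/\zeta|\ge|1-x\,{\rm Re}(1/\zeta)|$ for real $x$, it suffices to consider real polynomials with only real zeros.

For a measure $\sigma$ on $(0,1]$, put $U^\sigma(z):=\int\ln|1-z/y|\,d\sigma(y)$. Let $1\le k\le\kappa$ and $b:=(k/2\kappa)^2$. As in \cite{BK01}, we use a superposition $\sigma_0:=\int_0^k\omega_u\,du$, where $\omega_u$ is the arcsine probability measure of $[(u/2\kappa)^2,1]$. The function $U^{\omega_u}$ is the Green function of this interval minus its value $2\,{\rm artanh}(u/2\kappa)$ at zero. Hence
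\begin{equation}\label{pot}
U^{\sigma_0}\ge-\Theta\ \mbox{ on }[0,1],\qquad U^{\sigma_0}=-\Theta\ \mbox{ on }[b,1],
\end{equation}
where $\Theta:=\int_0^k2\,{\rm artanh}(u/2\kappa)\,du$ lies between $k^2/2\kappa$ and $(1+k^2/\kappa^2)k^2/2\kappa$. The measure $\sigma_0$ has mass $k$ and density
\begin{equation}\label{dens}
\frac{2\kappa}{\pi\sqrt{1-y}}\,\arcsin\min\Big\{1,\frac{k}{2\kappa\sqrt y}\Big\}
\le\frac{\min\{\kappa,\,k/(2\sqrt y)\}}{\sqrt{1-y}}.
\end{equation}
On $(0,b]$ the density is at least $\kappa$.

\begin{lemma}\label{lem:up}
Fix $C_0>0$. Let $1\le k\le\kappa\le n^{C_0}$, and let $r\ge1$ be an integer. Suppose that $Y\subset[n^{-C_0},1]$ has at most $\kappa x+r$ points in $(0,x]$ for each $x\le b$. Then
\[
\ln E_{k+r}(Y)\le-\frac{k^2}{2\kappa}+CrL.
\]
\end{lemma}
\begin{proof}
Let $0=z_0<\cdots<z_k=1$ divide $[0,1]$ into cells of $\sigma_0$-mass one. Fix $x\in[b,1]$, say $x\in[z_{j-1},z_j]$. The function $f(y)=\ln|1-x/y|$ decreases on $(0,x)$, and it is negative and increasing on $(x,1]$. Compare $f(z_i)$ with the integral over the cell on its left if $i<j$, and over the cell on its right if $j\le i<k$. This gives
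\[
\sum_{i=1}^kf(z_i)\le U^{\sigma_0}(x)-\int_{z_{j-1}}^{z_j}f\,d\sigma_0\le-\frac{k^2}{2\kappa}+CL.
\]
For the last step, note that $-f(y)\le\ln(1/|x-y|)$, and that an interval of length $u$ has $\sigma_0$-mass at most $Ck\sqrt u$.

Let $\mu_1<\mu_2<\cdots$ be the points of $Y$. If $\mu_{r+i}\le b$, then $i\le\kappa\mu_{r+i}\le\sigma_0((0,\mu_{r+i}])$, so $z_i\le\mu_{r+i}$. For each such $i$, replace $z_i$ by $\mu_{r+i}$ in the polynomial $\prod_{i=1}^k(1-x/z_i)$. This does not increase its modulus on $[b,1]$. Now multiply by $\prod_{i\le r}(1-x/\mu_i)$, whose modulus on $[0,1]$ is at most $n^{C_0r}$. The result vanishes on $Y\cap(0,b]$ and satisfies the required bound on $[b,1]$.
\end{proof}

For the converse estimate we use an alternative that goes back to \cite{R96}. In each window, a polynomial that is bounded on $Y$ either has many zeros or is bounded on a whole interval.

\begin{lemma}\label{lem:low}
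Fix $C_0>0$ and $0<\epsilon<1/4$. Let $1\le k\le\kappa L^{-2}$ and $n^{-2}\le x_0\le L^{-8}$. Let the points of $Y\subset(0,1]$ have mutual distances at least $n^{-C_0}$. Suppose that for each $x\in[x_0,1]$ one of the following holds:
\begin{itemize}
\item[{\rm(a)}] $I(x)$ contains at least $2+2k\sqrt{\delta x}$ points of $Y$;
\item[{\rm(b)}] $x\le\epsilon$, and $I(x)$ contains at least $2+(1+\epsilon)\kappa\delta x$ points of $Y$.
\end{itemize}
Then every real polynomial $p$ of degree at most $k$, with only real zeros and with $|p|\le1$ on $Y$, satisfies
\begin{equation}\label{low}
\ln|p(z)|\le\Big(1+\frac CL\Big)\frac{k^2}{2\kappa}+CkL\sqrt{x_0}\qquad(z\in\mathbb C,\ |z|\le x_0).
\end{equation}
In particular, $-\ln E_k(Y)$ obeys the same bound.
\end{lemma}
\begin{proof}
Put $\gamma=\frac12-\frac1L$. Let $\sigma_1$ be the probability measure on $(0,1)$ with density $\pi^{-1}\sin(\pi\gamma)\,y^{\gamma-1}(1-y)^{-\gamma}$. Its Cauchy transform is $z^{-1}(1-1/z)^{-\gamma}$. Hence, for $0\le x\le1$,
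\[
U^{\sigma_1}(x)=\cos(\pi\gamma)\int_0^xy^{\gamma-1}(1-y)^{-\gamma}dy\ge\frac{\sqrt x}L.
\]
By (\ref{pot}), the measure $\sigma:=\sigma_0+kL^{-3}\sigma_1$ satisfies
\begin{equation}\label{slack}
U^\sigma(x)\ge-\Theta+kL^{-4}\sqrt x\qquad(0\le x\le1).
\end{equation}

Let $x_1$ be the smallest power of $1-\delta$ that is at least $\max\{x_0,(k/\kappa L^2)^2\}$. The windows $I((1-\delta)^j)$ above $x_1$ partition $(x_1,1]$. For $y\ge x_1$ we have $y^{-1/L}\le e^2$. So the density of $kL^{-3}\sigma_1$ is at most $3kL^{-3}/\sqrt{y(1-y)}$ there, and hence at most $3\kappa L^{-1}/\sqrt{1-y}$. With (\ref{dens}), this gives for each of these windows
\begin{equation}\label{mass}
\sigma(I(x))\le2k\sqrt{\delta x},\qquad\mbox{and}\qquad\sigma(I(x))\le(1+\epsilon)\kappa\delta x\ \mbox{ if }x\le\epsilon.
\end{equation}
Thus each window $I$ contains points $y_1<\cdots<y_r$ of $Y$ with $r\ge\sigma(I)+2$. Also $\sigma((0,x_1])\le Ck\sqrt{x_1}\le CkL^{-4}$, so $\sigma((x_1,1])>k$.

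We now rearrange the mass of $\sigma$ inside each window $I$. If $|p|\le1$ on some interval $[y_i,y_{i+1}]$, we spread the mass $\sigma(I)$ uniformly over one such interval. Otherwise, each of these $r-1$ intervals contains a point where $|p|>1$. Since $\ln|p|$ is concave away from the zeros, a zero of $p$ lies between any two consecutive such points. We then divide the mass $\sigma(I)$ equally among these $r-2$ zeros, so that each receives at most one. Call the resulting measure on $(x_1,1]$ $\sigma'$, and let $\mathcal I$ be the union of the selected intervals.

The atoms of $\sigma'$ are cancelled by zeros of $p$. Hence $w:=\ln|p|-U^{\sigma'}$ extends to an upper semicontinuous function on $\mathbb C$ that is subharmonic outside $\mathcal I$. As $\sigma'$ has mass greater than $k$, the set $\mathcal I$ is nonempty and $w\to-\infty$ at infinity. The maximum principle yields
\begin{equation}\label{mp}
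\ln|p(z)|\le U^{\sigma'}(z)-\min_{x\in\mathcal I}U^{\sigma'}(x).
\end{equation}

Fix $x\in\mathcal I$ and put $f(y)=\ln|1-x/y|$. We bound $\int f\,d(\sigma-\sigma')$ from above, using (\ref{mass}).
\begin{itemize}
\item On $(0,x_1]$ we have $f(y)\le\ln(1/y)$. The contribution is at most $CkL\sqrt{x_1}$.
\item On the window of $x$ and its two neighbors, $f\le0$. The selected intervals have length at least $n^{-C_0}$, and the atoms have distance at least $n^{-C_0}$ from $x$. So the $\sigma'$-average of $f$ on each of these windows is at least $-CL$. The contribution is at most $CkL\sqrt{\delta x}$.
\item Any other window contributes at most its mass times the variation of $f$ on it. For those inside $(0,2x]$, the variations add up to at most $CL$, which gives $CkL\sqrt{\delta x}$. On the remaining ones $|f'(y)|\le3x/y^2$, which gives $Ck\sqrt\delta\int_x^1xy^{-3/2}dy\le Ck\sqrt{\delta x}$.
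\end{itemize}
Since $L\sqrt\delta=L^{-5}$, it follows from (\ref{slack}) that $U^{\sigma'}(x)\ge-\Theta-CkL\sqrt{x_1}$. For $|z|\le x_0$ we have $U^{\sigma'}(z)\le\int(x_0/y)\,d\sigma'\le Ck\sqrt{x_0}$. Finally, $kL\sqrt{x_1}\le2kL\sqrt{x_0}+2k^2/(\kappa L)$. Inserting these bounds in (\ref{mp}) proves (\ref{low}).
\end{proof}

\subsection{Eigenvalue gaps}
We condition on $\bc_0$ and put $s^2:=1+\|\bc_0\|^2$. W.h.p.\ $|s^2/l-1|\le n^{-1/4}$, and we assume this from now on. Then $A(\bc_0)$ belongs to the Gaussian orthogonal ensemble. The density of $(\lambda_1,\ldots,\lambda_n)$ on the set $\lambda_1<\cdots<\lambda_n$ is proportional to $e^{-V}$, where
\[
V=\frac1{2s^2}\sum_i\lambda_i^2-\sum_{i<j}\ln(\lambda_j-\lambda_i).
\]
Put $R:=s\sqrt{2n}$ and $\varrho(z):=2n\sqrt{R^2-z^2}/(\pi R^2)$. Note that $R\asymp n$, so the typical gap is of order one. We use three known facts.

\begin{itemize}
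\item[(F1)] In probability, $\lambda_1=-R+o(n)$, $\lambda_{m+1}=R\cos\varphi+o(n)$ and $\lambda_n=R+o(n)$ \cite{AGZ10}. If $\int_{-R}^{\gamma_i}\varrho=i$, then w.h.p.\ $|\lambda_i-\gamma_i|\le L^2$ for all $n/4\le i\le3n/4$ \cite{BMP22}.
\item[(F2)] If $z/R\in(-1,1)$ and $r>0$ are fixed, then the probability that $(z,z+r/\varrho(z)]$ contains no eigenvalue tends to a limit $\Phi(r)$. The function $\Phi$ is continuous and positive, tends to zero at infinity, and satisfies $\Phi(r)=1-r+\frac{\pi^2}{36}r^3+O(r^5)$ \cite{M04,VV09}.
\item[(F3)] Since $V$ is strictly convex, ${\rm Var}\,f\le\E\langle\nabla f,(\nabla^2V)^{-1}\nabla f\rangle$ for Lipschitz functions $f$ of the eigenvalues \cite{BL76}.
\end{itemize}

Put $g_i:=\lambda_{i+1}-\lambda_i$. Let $\psi$ be the sum of the probability densities of the variables $g_i^2$, $m<i<n$. In the next lemma, the use of a Bernstein inequality for close pairs follows Feng, Tian and Wei \cite{FTW19}. The use of the convexity of $V$ for statistics of gaps follows Erd\H os, Schlein and Yau \cite{ESY11}.

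\begin{lemma}\label{lem:gap}
The function $\psi$ is nonincreasing. It satisfies $\psi(x)=\nu+o(n)+O(nx)$ uniformly in $x$, and $\liminf\psi(x)/n>0$ for each fixed $x$. Moreover, w.h.p.,
\begin{align}
&\sum_{i<j}(\lambda_j-\lambda_i)^{-2}\le nL^2,\label{g1}\\
&\Big|\#\{i>m\mid g_i^2\le x\}-\int_0^x\psi\Big|\le CL^{-13}nx&&(x\ge x_*),\label{g2}\\
&\#\{(i,j)\mid j\ge i+2,\ (\lambda_j-\lambda_i)^2\le x\}\le L^2nx^2&&(x_*\le x\le1).\label{g3}
\end{align}
\end{lemma}
\begin{proof}
Write $\lambda_i=z-\sqrt x/2$ and $\lambda_{i+1}=z+\sqrt x/2$. Let $\zeta_1<\cdots<\zeta_{n-2}$ be the other eigenvalues, and put $P(z)=\prod_j(z-\zeta_j)$. In the variables $(\zeta,z,x)$ the density is a function of $\zeta$, the same for all $i$, multiplied by
\begin{equation}\label{pair}
P(z)^2e^{-z^2/s^2}\cdot e^{-x/4s^2}\prod_j\Big(1-\frac{x}{4(z-\zeta_j)^2}\Big)_+ .
\end{equation}
The index $i$ only specifies that $z$ lies between $\zeta_{i-1}$ and $\zeta_i$. So each $g_i^2$ has a nonincreasing density.

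Let $\bar\psi$ be the sum of all $n-1$ of these densities. For $\bar\psi$, the variable $z$ runs over $\R$. Expansion in Hermite polynomials shows that $\|P'\|\le\sqrt{2n}\,\|P\|/s$ in $L^2(e^{-z^2/s^2}dz)$, and likewise for $P''$ and $P'$. Therefore
\begin{equation}\label{bern}
\int P^2\sum_j(z-\zeta_j)^{-2}e^{-z^2/s^2}dz=\int(P'^2-PP'')e^{-z^2/s^2}dz\le\frac{4n}{s^2}\|P\|^2.
\end{equation}
By (\ref{pair}) and (\ref{bern}), $\bar\psi(x)\ge(1-Cx)\bar\psi(0)$. Since $\int\bar\psi=n-1$, we get $\bar\psi(0)\le Cn$. As $\bar\psi-\psi$ is nonincreasing, also $0\le\psi(0)-\psi(x)\le Cnx$.

Fix $r>0$. The sum $\sum_{i>m}\min\{r,g_i\}$ is the measure of the set of $z\in[\lambda_{m+1},\lambda_n]$ for which $(z,z+r]$ contains an eigenvalue. By (F1), (F2) and bounded convergence,
\begin{equation}\label{hole}
\int_0^\infty\min\{r,\sqrt x\}\,\psi(x)\,dx=\int_{R\cos\varphi}^R\big(1-\Phi(r\varrho(z))\big)dz+o(n).
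\end{equation}
Subtract both sides from $r(n-m)$ and expand for small $r$. We obtain
\[
\frac{r^3}3\psi(0)=\frac{\pi^2r^3}{36}\int_{R\cos\varphi}^R\varrho^3dz+O(nr^5)+o(n).
\]
The integral equals $4n^2\pi^{-3}s^{-2}\int_0^\varphi\sin^4u\,du$. Letting $r\to0$ after $n\to\infty$ gives $\psi(0)=\nu+o(n)$.

Suppose that $\psi(x)/n\to0$ along a subsequence, for some fixed $x$. The second derivative in $r$ of the left side of (\ref{hole}) is $-2r\psi(r^2)$. So, after division by $n$, its limit would be affine for $r\ge\sqrt x$, and hence constant, being bounded. The limit of the right side is not eventually constant, because $\Phi$ is positive and tends to zero. Thus $\liminf\psi(x)/n>0$.

By convexity, $(\lambda_j-\lambda_i)^{-2}\le(j-i)^{-3}\sum_{i\le q<j}g_q^{-2}$. So the sum in (\ref{g1}) is at most $2\sum_qg_q^{-2}$. Since $\bar\psi\le Cn$, w.h.p.\ all $g_q\ge1/n$, and the terms with $g_q\ge1/n$ have total expectation at most $CnL$. Markov's inequality gives (\ref{g1}).

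For a pair counted in (\ref{g3}), we have $g_i^2\le x$, and $\lambda_j$ is within $\sqrt x$ of the midpoint $z$ above. For a given $i$ there are at most $x\sum_j(z-\zeta_j)^{-2}$ such $j$. By (\ref{pair}) and (\ref{bern}), the expected count is at most $Cnx^2$. Markov's inequality at $O(L)$ dyadic values of $x$ gives (\ref{g3}).

Finally, $\langle v,\nabla^2Vv\rangle\ge\sum_i(v_{i+1}-v_i)^2/g_i^2$. So (F3) and the Cauchy-Schwarz inequality give
\[
{\rm Var}\sum_{i>m}f(g_i^2)\le4\,\E\sum_{i>m}g_i^4f'(g_i^2)^2.
\]
Put $u=L^{-13}$. Let $f$ be $1$ on $[0,x]$, zero beyond $(1+u)x$, and linear in between. The variance is at most $Cnx/u$, so a deviation of $unx$ has probability at most $C/(u^3nx)$. The sum of these probabilities over $x=(1+u)^jx_*$, $j\ge-1$, is at most $C/(u^4nx_*)=CL^{-2}$. Every count in (\ref{g2}) lies between two of these smoothed counts, whose means differ by $O(unx)$. This proves (\ref{g2}).
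\end{proof}

\subsection{Spectrum of the coefficient matrix}
Let $J_0$ be the matrix (\ref{J}) with $\bar\lambda_i$ replaced by $\lambda_i$ for all $i$, and let $T_0:=J_0^TW^{-1}J_0$. Given $\bc_0$, these matrices do not depend on $\widehat\bc$. In the two proofs below, $G$ denotes the diagonal block of $J_0$. We write $G_j$, $W_j$ and $F_j$ for the entries of $G$ and $W$ and the row of $F$ at the position $j$.

Each $A_q$ is a standard Gaussian vector for the Frobenius inner product, and $Q$ is a function of $A(\bc_0)$. This has two consequences.
\begin{itemize}
\item[(P1)] Given $A(\bc_0)$ and all $A_r$ with $r\ne0,q$, the column $\ba_q$ is Gaussian with covariance $(1+(\bc_0)_q^2)^{-1}I\succeq s^{-2}I$. (Only $A_0+(\bc_0)_qA_q$ is revealed.)
\item[(P2)] If $\Delta\bc$ is restricted to $\bc_0^\perp$ and written in an orthonormal basis, then $B$ and $F$ become matrices with $l-1$ columns and independent standard normal entries, independent of $G$.
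\end{itemize}

We first show that the eigenvalues are separated and that the actual right-hand side excites them. The separation argument is adapted from Nguyen, Tao and Vu \cite{NTV17}.

\begin{lemma}\label{lem:sep}
In both cases, the following statements hold w.h.p. We have $\|J\|,\|J^\dagger\|\le n^C$ and $n^{-C}\le10^d\|\xi\|\le n^C$. The ordered eigenvalues of $T$ are those of $T_0$ multiplied by $1+O(1/n)$. Each eigenvalue $y$ of $T$ with $|y-1/\hat t|\ge1/2$ is simple and at distance at least $n^{-C}$ from the others, and its unit eigenvector $x$ satisfies
\begin{equation}\label{weight}
|\langle x,\xi\rangle|\ge n^{-C}\|\xi\|.
\end{equation}
\end{lemma}
\begin{proof}
We first work with $J_0$ and $T_0$. Clearly $\|J_0\|\le Cn$ w.h.p., and all gaps exceed $1/n$ by (\ref{g1}). If a unit vector $v$ is determined by the data in (P1), then
\begin{equation}\label{anti}
\mathbb P\big(|\langle\ba_q,v\rangle|\le n^{-5}\big)\le n^{-4}.
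\end{equation}
It follows that w.h.p.\ each column of $B$ has distance at least $n^{-5}$ from the span of the others. Hence $\|B^\dagger\|\le n^6$, and $\|J_0^\dagger\|\le n^C$ by (\ref{pinv}). So the spectrum of $T_0$ lies in $[n^{-C},n^C]$.

Next, consider two distinct off-diagonal positions $j,j'$. The difference $|G_j|W_j^{-1/2}-|G_{j'}|W_{j'}^{-1/2}$ is a linear form in $\lambda_1,\ldots,\lambda_n$. Some $\lambda_i$ has a coefficient of modulus at least $2^{-1/2}$ in it. Where all gaps exceed $1/n$ and all eigenvalues are at most $n^2$ in modulus, the conditional density of $\lambda_i$ given the others is at most $Cn^3$. Indeed, its logarithm changes by at most one within distance $n^{-3}$. A union bound shows that w.h.p.\ all these differences exceed $n^{-8}$ in modulus. Hence the numbers $G_j^2/W_j$ at the off-diagonal positions have mutual distances at least $n^{-9}$. At the diagonal positions they equal $1/\hat t$.

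Let $T_0x=yx$ with $\|x\|=1$ and $|y-1/\hat t|\ge1/4$. Write $x=(x',x'')$ with $x'\in\R^l$. The two block rows of this equation imply
\[
\|F^TW^{-1}Gx''\|\le n^C\|x'\|,\qquad\|(W^{-1}G^2-y)x''\|\le n^C\|x'\|,
\]
where $W$ is restricted to the second block. By the second bound and the separation just proved, $x''$ is within $n^C\|x'\|$ of a signed coordinate vector $\pm e_j$. The first bound then gives $\|F_j\|\le n^C\|x'\|$. By (P2), w.h.p.\ all $\|F_j\|\ge1$. Therefore
\begin{equation}\label{xp}
\|x'\|\ge n^{-C}.
\end{equation}

Choose $q\le l$ with $|x_q|\ge n^{-C}$. The matrix $\widetilde T=W^{-1/2}J_0J_0^TW^{-1/2}$ has the same nonzero eigenvalues as $T_0$. Its unit eigenvector $v=y^{-1/2}W^{-1/2}J_0x$ satisfies $\langle\tilde\ba_q,v\rangle=\sqrt y\,x_q$, where $\tilde\ba_q=W^{-1/2}\ba_q$. Let $y'$ be a neighbor of $y$ in the list of eigenvalues, counted with multiplicity. By interlacing, $\widetilde T-\tilde\ba_q\tilde\ba_q^T$ has an eigenvalue $y''$ between $y$ and $y'$. Let $v''$ be the corresponding member of a fixed orthonormal eigenbasis of this matrix. Then
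\[
(y-y'')\langle v,v''\rangle=\langle\tilde\ba_q,v\rangle\langle\tilde\ba_q,v''\rangle .
\]
The matrix $\widetilde T-\tilde\ba_q\tilde\ba_q^T$ is determined by the data in (P1). By (\ref{anti}) and a union bound over at most $n^3$ choices of $q$ and $v''$, w.h.p.\ the last factor always exceeds $n^{-6}$ in modulus. Hence $|y-y'|\ge n^{-C}$.

Put $u=10^d(\widehat\bc-\bc_0)$. Given $\bc_0$ and all the $A_q$, the entries of $u$ are independent, lie in $[-1,1]$, and have densities at most $2$. Let $\xi_0=J_0^\dagger\binom{Bu}0$. By (\ref{pinv}),
\[
y\langle x,\xi_0\rangle=\hat t^{-1}\langle B^TBx',u\rangle ,
\]
and $\|B^TBx'\|\ge n^{-C}$ by (\ref{xp}). For a fixed vector $v\ne0$, the probability that $|\langle v,u\rangle|\le n^{-3}\|v\|_\infty$ is at most $4n^{-3}$. So w.h.p.\ $|\langle x,\xi_0\rangle|\ge n^{-C}$ for all the eigenvectors under consideration. Also $\|u\|\le\|\xi_0\|\le n^C$, and $\|u\|\ge1$ w.h.p.

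It remains to pass to $J$. The first $m$ coordinates of $H$ are $\lambda_i-\lambda_i^*$, and the others are zero. Since the gaps exceed $1/n$, first-order perturbation theory gives
\[
\lambda_i^*-\lambda_i=10^{-d}(Bu)_i+O(n^C10^{-2d}).
\]
Thus $J-J_0$, $T-T_0$ and $10^d\xi-\xi_0$ are $O(n^C10^{-d})$. None of the exponents above depends on $d$. For $C_*$ large enough, the lemma follows from the perturbation bounds for eigenvalues and for eigenvectors of separated eigenvalues.
\end{proof}

We now count eigenvalues. Let $\cn(y)$ be the number of eigenvalues of $T$ in $(0,y]$.

\begin{lemma}\label{lem:count}
The following statements hold w.h.p.
\begin{itemize}
\item[{\rm(a)}] In both cases, $\cn(y)\le1+CnL^2y$ for all $y>0$.
\item[{\rm(b)}] In both cases, $I(y)$ contains at least $cn\delta y$ eigenvalues of $T$ for all $y\in[2x_*,L^{-50}]$.
\item[{\rm(c)}] In the plain case, $\|T\|\le Cn^2$. For some $c_1>0$, the window $I(y)$ contains at least $cn\delta\sqrt y$ eigenvalues of $T$ for all $y\in[L^{30},c_1n^2]$.
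\item[{\rm(d)}] In the preconditioned case, let $\hat t\le L^{-30}$ and fix $y_1>0$. Then $I(y)$ contains at least $(\psi(y)-o(n))\delta y$ eigenvalues of $T$ for all $y\in[2x_*,y_1]$. Moreover, $\cn(y)\le(\nu+o(n))y$ for all $y\in[2x_*,L^{-3}]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $J_1$ be the restriction of $J_0$ in (P2), and let $T_1=J_1^TW^{-1}J_1$. The counting functions of $T_0$ and $T_1$ differ by at most one, by interlacing. The eigenvalues of $T$ and $T_0$ differ by factors $1+O(1/n)$. Both errors are negligible, since $n\delta x_*=L^{42}$. In the proofs of (a), (b) and (d), $B$ and $F$ denote the blocks of $J_1$.

We use two standard Gaussian bounds \cite{V18}. First, $\|B^\dagger\|\le Cn^{-1/2}$ w.h.p., because $m-l\ge cn$. Second, if $\Gamma$ is a standard Gaussian matrix with $r$ columns and $\Sigma$ is a fixed matrix, then w.h.p.
\begin{equation}\label{gordon}
\big|\,\|\Sigma\Gamma v\|-\|\Sigma\|_F\big|\le C\|\Sigma\|(\sqrt r+L)\qquad\mbox{for all unit vectors }v.
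\end{equation}
Put $\tau=\|B^\dagger\|_F^2\le C$.

(a) W.h.p.\ all $\|F_j\|\le2\sqrt n$. By (\ref{pinv}) and (\ref{g1}),
\begin{equation}\label{trace}
\|J_1^\dagger\|_F^2\le C+C\sum_jG_j^{-2}\le CnL^2 .
\end{equation}
As $W\preceq2I$, we get $\tr T_1^{-1}\le CnL^2$. This implies (a).

(b) We have $T_1^{-1}=ZZ^T$ with $Z=J_1^\dagger W^{1/2}$. The first $l-1$ rows of $Z$ form the matrix $[\hat t^{1/2}B^\dagger,0]$, and the row at the position $j$ is
\[
G_j^{-1}\big[-\hat t^{1/2}F_jB^\dagger,\ W_j^{1/2}e_j^T\big].
\]
Put $w_j=G_j^2/(W_j+\hat t\tau)$ and $S=\{j\mid w_j\le L^{-30}\}$. The set $S$ is independent of $F$, and $|S|\le CnL^{-28}$ by (\ref{g1}). Let $Z_S$ consist of the rows in $S$, and $Z'$ of all other rows.

By (\ref{gordon}) with $\Sigma=(B^\dagger)^T$ and $\Gamma=F_S^T$,
\[
\|F_SB^\dagger(B^\dagger)^TF_S^T-\tau I\|\le CL^{-14}.
\]
Since $\hat t\le W_j$, the matrix $Z_SZ_S^T$ lies between $(1\pm CL^{-14})\,\diag(1/w_j)_{j\in S}$ in the positive semidefinite order. Next, apply (\ref{gordon}) to the other rows of $F$, with $\Sigma=\diag(\hat t^{1/2}/G_j)_{j\notin S}$. Here $\|\Sigma\|\le L^{15}$ and $\|\Sigma\|_F\le C\sqrt nL$, so $\|Z'\|^2\le CL^{30}$.

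Now $Z^TZ=Z_S^TZ_S+Z'^TZ'$. By Weyl's inequality, the $i$-th smallest eigenvalue of $T_1$ equals the $i$-th smallest $w_j$ multiplied by $1+O(L^{-14})$, as long as the latter is at most $L^{-50}$. Among the $w_j$ are the numbers $g_i^2/w$, $i>m$, with a common $w\in[1,C]$. By Lemma \ref{lem:gap}, at least $cn\delta y$ of them lie in the middle half of $I(y)$. This proves (b).

(c) The norm bound follows from $\|J_0\|\le Cn$. Fix $i\in[n/4,n/2]$. As $j$ runs from $i$ to $3n/4$, the differences $\gamma_j-\gamma_i$ increase by steps between $c$ and $C$. Since $\delta\sqrt y\ge L^3$, (F1) shows that $(\lambda_j-\lambda_i)^2$ lies in the middle half of $I(y)$ for at least $c\delta\sqrt y$ values of $j$. Thus $G^2$ has at least $cn\delta\sqrt y$ eigenvalues there. It is obtained from $T_0$ by deleting $l$ rows and columns, and $l=o(n\delta\sqrt y)$. Interlacing gives (c).

(d) As in (\ref{D}), $T_1^{-1}=D+\hat t(J_1^TJ_1)^{-1}$. The second term is positive definite. Its trace is at most $CnL^{-28}$ by (\ref{trace}), so at most $CnL^{-14}y$ of its eigenvalues exceed $L^{-14}/y$. Let $\cn_1$ be the counting function of $T_1$, and let $\cn_D(y)$ count the pairs $m<i<j$ with $(\lambda_j-\lambda_i)^2\le y$. Weyl's inequality gives
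\[
\cn_D(y)\le\cn_1(y)\le\cn_D\big(y/(1-L^{-14})\big)+CnL^{-14}y .
\]
For the lower bound in a window, we use these inequalities at its endpoints and keep only the pairs with $j=i+1$ in between. The bound then follows from (\ref{g2}) and the monotonicity of $\psi$, because $L^{-13}=o(\delta)$. The upper bound on $\cn(y)$ follows from (\ref{g2}), (\ref{g3}) and $\psi\le\nu+o(n)$.
\end{proof}

\subsection{Convergence rate}
Let $N_{\rm CG}(\eta)$ and $N_{\rm PCG}(\eta)$ be the first steps $k$ at which the CG iterates for (\ref{gn}) and (\ref{pgn}), respectively, satisfy $\rho(\xi_k)\le\eta$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption {\rm\ref{ass}} hold, and let $\theta:=\ln(1/\eta)$ satisfy $C_*L\le\theta\le n$. Then w.h.p.
\begin{align}
L^{-55}\sqrt{n\theta}&\le N_{\rm PCG}(\eta)\le CL\sqrt{n\theta},\label{m1}\\
L^{-75}\sqrt{n^3\theta}&\le N_{\rm CG}(\eta)\le CL\sqrt{n^3\theta}.\label{m2}
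\end{align}
If, in addition, $\hat t\le L^{-30}$ and $L^{60}\le\theta\le nL^{-60}$, then
\begin{equation}\label{m3}
\frac{N_{\rm PCG}(\eta)}{\sqrt{2\nu\theta}}\to1\quad\mbox{in probability}.
\end{equation}
All three lower bounds hold for every method whose $k$-th iterate lies in the $k$-th Krylov space of the same equation.
\end{theorem}
\begin{proof}
Let $\mathcal K$ be the coefficient matrix, that is, $K$ in the preconditioned case and $T$ in the plain case. Let $Y$ be its spectrum. Let $Y'\subset Y$ be the part that comes from the eigenvalues $y$ of $T$ with $|y-1/\hat t|\ge1/2$. By Lemma \ref{lem:sep}, the points of $Y'$ have mutual distances at least $n^{-C}$, and $\mathcal K$ and $J^TJ$ have condition numbers at most $n^C$.

Each vector of the $k$-th Krylov space has the form $\xi_k=\xi-p(\mathcal K)\xi$ with $\deg p\le k$ and $p(0)=1$. Moreover, $\rho(\xi_k)=\|J^TJp(\mathcal K)\xi\|/\|J^TJ\xi\|$. By (\ref{weight}), and since the CG iterate minimizes the $\mathcal K$-norm of the error,
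\begin{equation}\label{red}
\begin{array}{ll}
\rho(\xi_k)\ge n^{-C}E_k(Y')&\mbox{for every such }\xi_k,\\[1mm]
\rho(\xi_k)\le n^CE_k(Y)&\mbox{for the CG iterate}.
\end{array}
\end{equation}
The map $y\mapsto x=y/(1+y)$ takes the spectrum of $T$ to that of $K$, and it takes $I(y)$ into $I(x)$. So the lower bounds on window counts pass from $T$ to $K$.

We begin with the upper bounds in (\ref{m1}) and (\ref{m2}). By Lemma \ref{lem:count}(a), Lemma \ref{lem:up} applies to $K$ with $r=1$ and $\kappa=CnL^2$. It also applies to the plain matrix divided by $Cn^2$, with $r=1$ and $\kappa=Cn^3L^2$. For $k=\lceil2\sqrt{\kappa\theta}\,\rceil$ we get $\ln\rho(\xi_{k+1})\le-2\theta+CL\le-\theta$.

For the lower bounds, let $Y''=Y'\cap(0,L^{-51}]$ in either case. Apply Lemma \ref{lem:low} to $L^{51}Y''$, with $\kappa=nL^{-52}$ and $x_0=2L^{105}/n$. By Lemma \ref{lem:count}(b), each window $I(x)$, $x\ge x_0$, contains at least $cL\kappa\delta x$ points of this set. So the hypothesis holds for all $k\le nL^{-54}$, and
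\begin{equation}\label{small}
-\ln E_k(Y'')\le L^{54}\Big(\frac{k^2}n+\frac k{\sqrt n}\Big).
\end{equation}
For $k\le L^{-55}\sqrt{n\theta}$, the right side is at most $\theta/4$. By (\ref{red}), $\rho(\xi_k)\ge n^{-C}e^{-\theta/4}>\eta$. This completes the proof of (\ref{m1}).

In the plain case we also use the large eigenvalues. Let $k\le L^{-75}\sqrt{n^3\theta}$. Let $p$ have degree at most $k$ and only real zeros, with $|p|\le1$ on $Y'$. Apply Lemma \ref{lem:low} to $Y'\cap(0,c_1n^2]$ divided by $c_1n^2$, with $x_0=L^{30}/(c_1n^2)$ and $\kappa=n^5$. Alternative (a) of that lemma holds for every window, by Lemma \ref{lem:count}(c) and $k\le n^2L^{-75}$. We obtain
\[
\ln|p(z)|\le k':=\lceil CkL^{16}/n\rceil+1\qquad(|z|\le1).
\]
By Cauchy's estimates, the Taylor polynomial of $p$ of degree $k'$ differs from $p$ by at most one on $[0,L^{-51}]$. Its modulus on $Y''$ is therefore at most $2$, and $|p(0)|\le2/E_{k'}(Y'')$. As $k'\le L^{-55}\sqrt{n\theta}$, (\ref{small}) gives $E_k(Y')\ge e^{-\theta/4}/2$. With (\ref{red}), this proves (\ref{m2}).

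To prove (\ref{m3}), fix a small $\epsilon>0$ and let $k$ be of order $\sqrt{n\theta}$. Then $k\le CnL^{-30}$. By Lemma \ref{lem:count}(d), Lemma \ref{lem:up} applies to $K$ with $\kappa=(1+\epsilon)\nu$ and $r=\lceil CL^{54}\rceil$. Hence
\begin{equation}\label{su}
\ln\rho(\xi_{k+r})\le-\frac{k^2}{2(1+\epsilon)\nu}+CL^{55}
\end{equation}
for the PCG iterates.

In the other direction, the set $Y\cap(0,1-\epsilon]$ is contained in $Y'$. Divide it by $1-\epsilon$. By Lemmas \ref{lem:gap} and \ref{lem:count}(d), the window $I(x)$ contains at least $(1-C\epsilon)\nu\delta x$ points of the rescaled set if $3x_*\le x\le\epsilon$. If $\epsilon\le x\le1$, it contains at least $c_\epsilon n\delta\ge2+2k\sqrt\delta$ points. So Lemma \ref{lem:low} applies with $x_0=3x_*$ and $\kappa=(1-C'\epsilon)\nu$, where $C'$ does not depend on $\epsilon$. For every vector $\xi_k$ of the Krylov space we obtain
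\begin{equation}\label{sl}
\ln\rho(\xi_k)\ge-\frac{(1+o(1))k^2}{2(1-C'\epsilon)\nu}-O(L^{28}\sqrt\theta).
\end{equation}
Since $\theta\ge L^{60}$, the last terms in (\ref{su}) and (\ref{sl}) are $o(\theta)$. Also $r=o(k)$. As $\epsilon$ is arbitrary, (\ref{m3}) follows.
\end{proof}

The restriction to small tolerances comes from the factor $n^{-C}$ in (\ref{weight}). The worst-case reduction of the $K$-norm of the error, over all right-hand sides, equals $E_k(Y)$ \cite{G79}. By (\ref{small}), it tends to one for $k\le L^{-55}\sqrt n$. So in the worst case even a fixed tolerance in that norm needs this many PCG steps.

The theorem covers the forcing term that the algorithm of \cite{YBJZ} actually uses.

\begin{corollary}\label{cor}
Let Assumption {\rm\ref{ass}} hold with $d\le n/3$. Then w.h.p.\ the first outer iteration of {\rm\cite[Algorithm 2.1]{YBJZ}} takes $\sqrt{n^3d}\,L^{O(1)}$ inner steps without the preconditioner and $\sqrt{nd}\,L^{O(1)}$ inner steps with it. If $\hat t\le L^{-30}$ and $L^{60}\le d\le nL^{-61}$, then the latter number is $(1+o(1))\sqrt{2\nu d\ln10}$.
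\end{corollary}
\begin{proof}
By Lemma \ref{lem:sep}, $\eta=\|J^TH\|=\|J^TJ\xi\|$ satisfies $\theta=d\ln10+O(L)$. If $\rho(\xi_k)\le\eta$, then $\|\xi_k-\xi\|\le n^C\eta\|\xi\|$. Hence
\[
-\langle J^TH,\xi_k\rangle=\langle J\xi,J\xi_k\rangle\ge n^{-C}\|\xi_k\|^2\ge\eta\|\xi_k\|^2 .
\]
Thus the first test in (\ref{stop}) implies the second, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Preconditioning technique}
We now show that the factor $\sqrt n$ is not inherent in the Gauss-Newton equation. Replace $M$ by
\[
M^\sharp:=JJ^T+\hat tI ,
\]
the operator that $M$ was designed to approximate in \cite{YBJZ}. In our coordinates, both $M$ and $M^\sharp$ are a positive diagonal matrix plus $\sum_{q\le l}\ba_q\ba_q^T$. Thus the Sherman-Morrison-Woodbury formula inverts them at the same cost. They coincide when $m=n$.

\begin{theorem}\label{thm:fix}
Let Assumption {\rm\ref{ass}} hold with $\hat t\le n^{-2}$. Then w.h.p., for every $\eta\in(0,1)$, the PCG method with $M^\sharp$ reaches $\rho(\xi_k)\le\eta$ within $C+2\ln(1/\eta)/\ln n$ steps.
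\end{theorem}
\begin{proof}
By Lemma \ref{lem:alg} with $W=\hat tI$, the coefficient matrix has the eigenvalues $y/(y+\hat t)$, where $y$ runs over the spectrum of $J^TJ$. The smallest of them, $\mu_1$, is at least $n^{-C}$ by Lemma \ref{lem:sep}. By Lemma \ref{lem:count}(a) in the plain case, all the others lie within $C\hat tnL^2\le n^{-1/2}$ of one. The polynomial $(1-x/\mu_1)(1-x)^{k-1}$ gives $\rho(\xi_k)\le n^Cn^{-(k-1)/2}$.
\end{proof}

These results concern iteration counts. For dense $A_q$, one inner step takes $O(n^3)$ operations, and setting up either preconditioner takes $O(n^4)$. At polynomially small tolerances, the set-up therefore dominates the preconditioned solvers, whereas the plain CG method needs about $n^{9/2}$ operations. One can also evaluate $\xi=-J^\dagger H$ from (\ref{pinv}) in $O(n^4)$ operations. This is the elimination used in Method III of Friedland, Nocedal and Overton \cite{FNO87}.

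\section{Numerical Comparison}\label{sec4}
In this section, we compare $\sqrt\nu$ with the inner iteration counts {\tt NCG.} reported in \cite[Table 5]{YBJZ}. We ran no new experiments. The published runs use $d=3$ and $\hat t=10^{-5}$, and the counts are averages over complete runs of three or four outer iterations. They are outside the asymptotic range of Theorem \ref{thm:main}, so the comparison is only an illustration.

\begin{table}[ht]
\caption{Published PCG counts and the quantity $\nu$ of (\ref{nu}).}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$(n,l,m)$ & {\tt NCG.} & $\sqrt\nu$ & {\tt NCG.}$/\sqrt\nu$\\ \hline
$(100,60,80)$ & 27 & 1.65 & 16.3\\
$(200,120,160)$ & 33 & 2.34 & 14.1\\
$(300,160,200)$ & 64 & 4.46 & 14.3\\
$(400,220,280)$ & 65 & 4.69 & 13.8\\
$(500,340,400)$ & 48 & 3.47 & 13.8\\
$(600,420,480)$ & 54 & 3.75 & 14.4\\ \hline
\end{tabular}
\end{center}
\end{table}

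Table \ref{tab} shows that the ratio is nearly constant for $n\ge200$. In particular, $\nu$ reproduces the drop from $65$ to $48$ steps as $n$ grows from $400$ to $500$. The larger problem leaves a smaller fraction of its spectrum unprescribed. That fraction lies nearer to the spectral edge, where close pairs of eigenvalues are rare.

\section{Conclusions}\label{sec5}
We have determined, up to powers of $\ln n$, the number of inner steps in the first Gauss-Newton iteration for the Gaussian LSIEP. Under Assumption \ref{ass} and at sufficiently small inverse polynomial tolerances, the centered preconditioner lowers this number from $n^{3/2}$ to $n^{1/2}$. No admissible shift and no other choice of iterates from the same Krylov spaces lowers the exponent further. Correcting one term of the preconditioner, with a shift of at most $n^{-2}$, makes the number bounded. We have found the leading constant only for small shifts and for the tolerances in (\ref{m3}). The constant for a fixed shift, starting points with few correct digits, later outer iterations, and rounding errors remain to be studied.

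\end{document}
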